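# THE COST OF STAYING INSIDE THE INTERACTION-AWARE EDGE OF STABILITY ON NOISY QUADRATICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee & Jang (2023) place the edge of stability of SGD where the interaction-aware sharpness (IAS) equals $2\rho_b/\eta$, and argue that training implicitly keeps IAS near or below this level. We determine the cost of enforcing this bound at every step, for the last iterate of SGD on quadratics with additive Gaussian noise. Consider a power-law problem on which gradient flow has loss of order $\tau^{-s}$ at time $\tau$. The best loss that an adaptive rule obeying the bound can reach from $N$ samples is $N^{-s/(s+2)}$, up to logarithms, whereas a constant learning rate reaches $N^{-s/(s+1)}$. The lower bound requires each step to have either a bounded batch size or a learning rate bounded away from $2/\|H\|$ from below, and it fails without this proviso. We then let IAS exceed its bound by a factor $\omega$. For a valley with $k$ sharp noisy directions, unit batches and learning rates at most $1/\|H\|$, we find the exact exponent of the optimal step count. It has transitions at $\omega=k/(k-2)$, $k/(k-3)$ and $k/(k-4)$.

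## 1 INTRODUCTION

When a neural network is trained by full-batch gradient descent with learning rate $\eta$, the top Hessian eigenvalue $\|H\|$ typically settles near $2/\eta$ (Cohen et al., 2021). Lee & Jang (2023) carried this picture over to mini-batch SGD. They weight the Hessian by the second moment of the batch gradient and compare the resulting IAS with $2\rho_b/\eta$, where $\rho_b$ measures how concentrated the batch gradient is. On a quadratic, IAS is at most this threshold exactly when the next step does not raise the expected loss. Such points form their *stable region*. In their experiments IAS oscillates about the threshold, which they interpret as an implicit bound on IAS.

It is natural to try to strengthen this implicit bound to an actual one, since a rule that adapts the learning rate and batch size can stay in the stable region forever. Greedy tuning does so and can be slow. But the stable region also allows steps twice as long as the greedy step. Those steps keep the expected loss constant, and so might sustain a large gradient, and a large learning rate, while the flat directions are learned. It is therefore unclear whether excursions across the edge are needed for fast training, and how large they must be.

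We answer both questions in the noisy quadratic model with additive Gaussian noise (Section 2). For power-law problems, we first show that a rule confined to the stable region obeys the dissipation law of gradient flow up to logarithms, even if it sits exactly on the edge (Section 4.1). We deduce that the optimal last-iterate loss exponent is $s/(s+2)$, where $s$ is the exponent of gradient flow (Section 4.2). This is worse than the exponent of a constant learning rate for every $s>0$. Both results exclude steps that combine an unbounded batch size with a learning rate near or above $2/\|H\|$. A construction shows that the lower bound needs this exclusion (Section 4.3).

We then relax the bound by a constant factor $\omega$, in a valley with $k$ sharp noisy directions and one noiseless flat direction of curvature $\mu$ (Section 5). With unit batches and $\eta\le1/\|H\|$, the optimal number of steps is $\mu^{-E+o(1)}$ for an explicit $E(k,\omega)\in[1,3]$. For $k\le2$, no finite $\omega$ improves the exponent. The unconstrained exponent is recovered if and only if $k\ge5$ and $\omega\ge k/(k-4)$.

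## 2 NOISY QUADRATICS AND THE STABLE REGION

This section fixes the model and the class of algorithms. Appendix A collects the notation.

The loss is $L(\theta)=\frac12\sum_j\lambda_j\theta_j^2$, with finitely or countably many coordinates. Its Hessian $H$ is normalized so that $1=\lambda_1\ge\lambda_2\ge\dots>0$. Write $g=\nabla L$ and $G=\|g\|^2$. A step with learning rate $\eta_t$ and batch size $b_t$ is

$$\theta_{t+1}=\theta_t-\eta_t\big(\nabla L(\theta_t)+b_t^{-1/2}\xi_t\big),\qquad \xi_t\sim\mathcal N(0,\Sigma),\quad \Sigma=\operatorname{diag}(\sigma_j^2),\tag{1}$$

where $\xi_t$ is independent of the past. This is the noisy quadratic model (Schaul et al., 2013; Wu et al., 2018; Zhang et al., 2019).

The batch gradient has second moment $S_b=gg^\top+\Sigma/b$. The IAS and the concentration measure of Lee & Jang are

$$\|H\|_{S_b}=\frac{\operatorname{tr}(HS_b)}{\operatorname{tr}(S_b)},\qquad \rho_b=\frac{G}{\operatorname{tr}(S_b)}.$$

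Put $v=\operatorname{tr}(H\Sigma)$, and let $\Delta[f]$ be the expected change of $f$ in one step, given the past. Then

$$\Delta[L]=-\eta G+\frac{\eta^2}{2}\operatorname{tr}(HS_b),\qquad \operatorname{tr}(HS_b)=g^\top Hg+\frac vb.\tag{2}$$

**Definition 1** (Rule). A *rule with budget $N$* chooses $\eta_t\ge0$ and an integer $b_t\ge1$ for $t=0,\dots,N-1$, before $\xi_t$ is drawn. It may use $H$, $\Sigma$, $N$, the whole trajectory so far, and its own randomness. A step is *idle* if $\eta_t=0$ and *active* otherwise. The batch sizes of the active steps must sum to at most $N$. The final loss is $L_N=L(\theta_N)$.

**Definition 2** (Stable and $\omega$-bounded rules). For $\omega\ge1$, a step is *$\omega$-bounded* if

$$\eta\operatorname{tr}(HS_b)\le2\omega G,\qquad\text{that is,}\qquad \|H\|_{S_b}\le\omega\,\frac{2\rho_b}{\eta}.\tag{3}$$

It is *stable* if this holds with $\omega=1$. A rule has either property if all of its steps do.

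A stable rule thus never meets the instability condition of Lee & Jang. By (2), its loss is a supermartingale.

## 3 RELATED WORK

Cohen et al. (2021) measured the expected loss change of an SGD step and found that it adapts to the hyperparameters used in training. Lee & Jang (2023) made its sign the definition of the edge. Averaged balance identities of this kind appear in Yaida (2019) and Litman (2026). Andreyev & Beneventano (2024) showed that the threshold is also reached in stable, noise-driven oscillations, so crossing it does not certify divergence. The exact mean-square divergence threshold is due to Mulayoff & Michaeli (2024). These works describe the edge, while we ask what can be achieved without crossing it.

The closest results concern the greedy learning rate, which minimizes the expected loss after one step (Schaul et al., 2013). Wu et al. (2018) proved that a greedy schedule is optimal for spherical noisy quadratics and showed numerically that it is poor for ill-conditioned ones. Collins-Woodfin et al. (2024) proved, in a high-dimensional limit of noiseless least squares, that idealized exact line search can be arbitrarily slower than the best fixed learning rate. Roulet et al. (2024) studied tuners that aim for the edge instead of the greedy step. Each of these works treats a prescribed rule. Our lower bounds cover whole classes of feedback rules, including ones that plan for the full horizon and make no expected progress in a given step. We are not aware of earlier matching bounds for these classes.

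Two ideas in the proofs are classical. A critical multiplicative process can keep its mean while collapsing along typical paths, as in the IGARCH model (Nelson, 1990). The tail exponent of such a process is found by looking for a power of it that is a martingale (Kesten, 1973). Here these ideas must be made to work under arbitrary control and, in Section 4, across infinitely many time scales.

## 4 THE PRICE OF STABILITY

Throughout this section the problem is fixed and $N\to\infty$.

**Assumption 1** (Power laws). There are $\alpha>0$, $\gamma>1$ and $s>0$ such that, for $j=1,2,\dots$,

$$\lambda_j\asymp j^{-\alpha},\qquad\sigma_j^2\asymp j^{-\gamma},\qquad\lambda_j\theta_{0,j}^2\asymp j^{-1-\alpha s}.$$

The condition $\gamma>1$ says that $\operatorname{tr}(S_b)$ is finite, as the definition of IAS requires. The case $\gamma=\alpha$ includes $\Sigma\propto H$. Gradient flow has loss of order $\tau^{-s}$ at time $\tau$.

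**Assumption 2** (No large batches at the classical edge). There are $\chi\in(0,1]$ and $\bar b\ge1$, independent of $N$, such that every step has $\eta_t\le2-\chi$ or $b_t\le\bar b$.

This covers arbitrary learning rates at a fixed batch size. It also covers arbitrary batch sizes with learning rates up to, say, $1.99/\|H\|$.

### 4.1 DISSIPATION AT THE EDGE

Gradient flow satisfies $\int_0^\tau (G/L)\,d\tau'=\log(L_0/L_\tau)$. For SGD, the usual route to such a bound is a sufficient decrease condition $\Delta[L]\le-c\eta G$. On the edge, however, $\Delta[L]=0$ and this route gives nothing. Our first result shows that the bound survives.

**Theorem 1.** *Let Assumption 1 hold and fix $M\ge L_0$. Every stable rule with budget $N$ that satisfies Assumption 2 and is idle whenever $L_t>M$ obeys, for large $N$,*

$$\mathbb E\sum_{t<N}\frac{\eta_tG_t}{L_t+1/N}\le C(\log N)^{3+2\alpha/(\gamma-1)}.\tag{4}$$

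*The constant $C$ and the threshold on $N$ depend only on the problem, $M$, $\chi$ and $\bar b$.*

Appendix B.1 gives the proof. It builds a potential that is within a constant factor of $L+1/N$ and has a small but quantifiable downward drift. A concave term gains from the fluctuations of the sharpest coordinate. A linear correction spreads this gain over the times at which that coordinate happens to be small. The gain then pays for the noise that leaks into the flat coordinates.

### 4.2 THE OPTIMAL EXPONENT IN THE STABLE REGION

**Theorem 2.** *Let Assumption 1 hold.*

*(i) There is $p=p(\alpha,\gamma,s)$ such that, uniformly over stable rules with budget $N$ satisfying Assumption 2 with given $\chi$ and $\bar b$,*

$$\mathbb P\Big(L_N\ge N^{-s/(s+2)}(\log N)^{-p}\Big)\longrightarrow1.\tag{5}$$

*(ii) For every fixed batch size, some stable rule with $\eta_t\le1$ has $\mathbb EL_N=O(N^{-s/(s+2)})$.*

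*(iii) For every fixed batch size, SGD with a constant learning rate $\eta=\eta(N)\le1$ has $\mathbb EL_N=O(N^{-s/(s+1)})$.*

Appendix B.2 gives the proof. Up to logarithms, reaching loss $\varepsilon$ inside the stable region takes $\varepsilon^{-1-2/s}$ samples under Assumption 2, while $O(\varepsilon^{-1-1/s})$ suffice without the constraint. The gap holds on every problem satisfying Assumption 1, and its exponent does not depend on $\alpha$ or $\gamma$.

Any rule can be made stable by stopping it just before its first unstable step. So (5) also says that, under these assumptions, a rule that attains a better exponent with probability tending to one must cross the edge with probability tending to one.

**Remark** (Rules covered). Since $\operatorname{tr}(HS_b)\le\operatorname{tr}(S_b)$, each of the following is stable and satisfies Assumption 2:

- the greedy rule $\eta=G/\operatorname{tr}(HS_b)$, or up to twice that, at a fixed batch size;
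- the exact norm test $\operatorname{tr}(\Sigma)/b\le\vartheta^2G$ (Byrd et al., 2012), with $\vartheta>0$ and $\eta\le2/(1+\vartheta^2)$;
- the rule $\eta_t=K\rho_{b_t}(\theta_t)$ with fixed $K<2$, under any batch size schedule.

The last is the Linear and Saturation Scaling Rule of Lee & Jang, applied online with the current $\rho_b$ (see also McCandlish et al., 2018). Their own use of it, for choosing constant hyperparameters, is not affected.

### 4.3 LARGE BATCHES AT THE CLASSICAL EDGE

Assumption 2 cannot be dropped from the lower bound.

**Proposition 3.** *Let Assumption 1 hold and put $\bar s=\max(s,1)$. There is a stable rule with $\eta_t<2$ such that, with probability tending to one,*

$$L_N\le N^{-s/(1+\bar s)}(\log N)^{O(1)}.$$

Appendix B.3 gives the proof. The exponent exceeds $s/(s+2)$ for all $s$, and equals that of Theorem 2(iii) when $s\ge1$. The rule uses large batches and a learning rate just below $2/\|H\|$. The sharpest coordinate then oscillates with almost constant amplitude, which keeps $G$ large. One final step removes the oscillation.

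## 5 OVERSHOOTING THE EDGE IN A VALLEY

We now ask how far IAS must be allowed to exceed its threshold. Consider a quadratic version of the river valley of Wen et al. (2024), with $\theta=(x,y)\in\mathbb R^k\times\mathbb R$ and

$$L=\tfrac12\|x\|^2+\tfrac\mu2y^2,\qquad\Sigma=\operatorname{diag}(I_k,0),\qquad\|x_0\|=y_0=1.\tag{6}$$

Let $T_\omega(\mu)$ be the least $T$ for which some $\omega$-bounded rule with $b_t=1$ and $\eta_t\le1$ achieves $\mathbb P(L_T\le\mu/4)\ge1/2$. Without constraint (3), the corresponding number is $\Theta(1/\mu)$.

**Theorem 4.** *Fix $k\ge1$ and $\omega\ge1$, and put $q_*=\frac k2\big(1-\frac1\omega\big)-1$. For problem (6),*

$$\lim_{\mu\to0}\frac{\log T_\omega(\mu)}{\log(1/\mu)}=
\begin{cases}
3,& q_*\le0,\\
3-2q_*,&0\le q_*\le\frac12,\\
1/q_*,&\frac12\le q_*\le1,\\
1,&q_*\ge1.
\end{cases}\tag{7}$$

Appendix B.4 gives the proof. The transitions occur at $\omega=k/(k-2)$, $k/(k-3)$ and $k/(k-4)$, whenever the denominator is positive. Stable rules lose a factor of about $\mu^{-2}$, the square of the condition number, for every fixed $k$. For $k\le4$, even a bound of $100\cdot2\rho_b/\eta$ on IAS has a polynomial cost.

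The following picture explains the formula, though the proof does not rely on it. Measure time by $\sum_t\eta_t$. Travelling along the valley takes time of order $1/\mu$. For $0<q_*<1$, the longest allowed steps leave $G$ near a small level $z$ for a fraction $z^{q_*}$ of this time, and there each unit of time costs $1/z$ steps. The smallest level visited therefore dominates the cost. That level is the larger of $\mu^2$, supplied by the flat direction, and $\mu^{1/q_*}$, the deepest dip in a typical run.

## 6 CONCLUSION

On power-law noisy quadratics, turning the implicit bound on IAS into a bound at every step worsens the scaling exponent, unless large batches are used near or above the classical edge. In a valley, the overshoot needed to avoid a polynomial cost is set by the number of sharp directions, and with at most four of them no constant overshoot is enough.

These results concern the last iterate of plain SGD with additive Gaussian noise, with hyperparameters chosen before each batch is drawn. We have not optimized the logarithms. Momentum, state-dependent noise, and the analogue of (7) for power-law spectra remain open.

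# A NOTATIONS

| Symbol | Meaning |
|---|---|
| $\Lambda=\log N$ | logarithm of the budget |
| $\tau_t=\sum_{i<t}\eta_i$ | elapsed flow time |
| $a_t=\eta_t^2/b_t$, $\ h_t=\sum_{i<t}a_i$ | noise injected in one step, and so far |
| $Q_n(\theta)=\frac12\sum_{j\ge n}\lambda_j\theta_j^2$ | loss in the flat coordinates |
| $v_n=\sum_{j\ge n}\lambda_j\sigma_j^2$ | noise weight of the flat coordinates |
| $g_j=\lambda_j\theta_j$ | $j$-th coordinate of the gradient |

Under Assumption 1, $Q_n(\theta_0)\asymp n^{-\alpha s}$ and $v_n\asymp n^{1-\alpha-\gamma}$.

A prime on a state variable denotes its value after one step. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on the fixed parameters. They never depend on the rule, on $N$ or on $\mu$.

# B PROOFS AND REMARKS

We use two standard facts.

- **Ville's inequality.** A nonnegative supermartingale satisfies $\mathbb P(\sup_tV_t\ge x)\le\mathbb EV_0/x$.
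- **Gaussian hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $Y$ of degree at most two in Gaussian variables satisfies $\|Y\|_4\le3\|Y\|_2$. Since $\|Y\|_2\le\|Y\|_1^{1/3}\|Y\|_4^{2/3}$, this gives $\|Y\|_2\le9\|Y\|_1$.

From (1), each coordinate satisfies

$$\Delta\big[\tfrac12\lambda_j\theta_j^2\big]=-\eta\big(1-\tfrac12\eta\lambda_j\big)g_j^2+\tfrac12a\lambda_j\sigma_j^2.\tag{8}$$

## B.1 PROOF OF THEOREM 1

We first quantify Jensen's inequality for $\phi(x)=x^{1-1/\Lambda}$, where $\Lambda\ge2$.

**Lemma 5.** *Let $X>0$ be a polynomial of degree at most two in Gaussian variables, with mean $m$. For an absolute constant $c>0$,*

$$\phi(m)-\mathbb E\phi(X)\ge\frac{c\operatorname{Var}X}{\Lambda\,m^{1+1/\Lambda}}.$$

*Proof.* Between $X$ and $m$ we have $-\phi''\ge(2\Lambda)^{-1}(X+m)^{-1-1/\Lambda}$. Taylor's theorem and Cauchy–Schwarz give

$$\phi(m)-\mathbb E\phi(X)\ge\frac1{4\Lambda}\,\mathbb E\frac{(X-m)^2}{(X+m)^{1+1/\Lambda}}\ge\frac{(\mathbb E|X-m|)^2}{4\Lambda\,\mathbb E(X+m)^{1+1/\Lambda}}.$$

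By hypercontractivity, $(\mathbb E|X-m|)^2\ge\operatorname{Var}(X)/81$ and $\|X+m\|_{1+1/\Lambda}\le\|X+m\|_2\le18m$. $\square$

*Proof of Theorem 1.* **Step 1: the size of an active step.** At an active step, $G\le2L\le2M$. Stability gives $\eta/b\le2G/v$. Together with Assumption 2, this yields

$$\eta\le\bar\eta:=\max(2,\,4M\bar b/v),\qquad a\le2\eta G/v\lesssim1.\tag{9}$$

Let $d=-\Delta[L]\ge0$. If $\eta\le2-\chi$, then (2) and $g^\top Hg\le G$ give $d\ge\chi\eta G/2-av/2$. Otherwise $\eta>1$ and $b\le\bar b$, so $a\ge\eta/\bar b\ge\eta G/(2M\bar b)$. In both cases,

$$\eta G\lesssim d+a.\tag{10}$$

**Step 2: the potential.** Set

$$n=\lceil\Lambda^{2/(\gamma-1)}\rceil,\qquad\epsilon=32v_n/\sigma_1^2,\qquad X=L-Q_n+N^{-2}.$$

Then $\epsilon\asymp\lambda_nn^{1-\gamma}\asymp\lambda_n\Lambda^{-2}$. Take $N$ large enough that $n\ge2$, $\epsilon\le1/2$ and $\bar\eta\lambda_n\le1$. Define

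$$W=\frac1N+L+16Q_n+\phi(X)-\frac\epsilon2\theta_1^2.$$

For $x\ge N^{-2}$ we have $x^{-1/\Lambda}\le e^2<8$. Hence $\phi$ is increasing and $8$-Lipschitz there, and $\phi(x)\le8x$. In particular,

$$\frac1N+\frac L2\le W\le25\Big(L+\frac1N\Big).\tag{11}$$

Write $G^{\rm flat}=\sum_{j\ge n}g_j^2$. By (8),

$$-\eta G^{\rm flat}\le\Delta[Q_n]\le-\tfrac12\eta G^{\rm flat}+\tfrac12av_n,\qquad \Delta\big[\tfrac12\theta_1^2\big]\ge-\eta g_1^2+\tfrac12a\sigma_1^2.$$

It follows that $\Delta[X]=-d-\Delta[Q_n]\le\eta G^{\rm flat}$. With expectations conditional on the past, let $m=\mathbb EX'$ and $J=\phi(m)-\mathbb E\phi(X')\ge0$. Then

$$\Delta[\phi(X)]=\phi(m)-\phi(X)-J\le8\eta G^{\rm flat}-J.$$

When these bounds are added, the terms in $G^{\rm flat}$ cancel. Since $\epsilon\sigma_1^2/2=16v_n$, we obtain

$$\Delta[W]\le-d-8av_n-J+\epsilon\eta g_1^2.\tag{12}$$

**Step 3: absorbing the last term.** There are three cases.

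If $G<N^{-2}$, then $\epsilon\eta g_1^2\le\epsilon\bar\eta N^{-2}$.

If $d\ge a$, then $\eta g_1^2\lesssim d$ by (10). Since $\epsilon\to0$, we get $\epsilon\eta g_1^2\le d/2$ for large $N$.

In the remaining case, $G\ge N^{-2}$ and $a\gtrsim\eta G$. The coordinates of $\theta'$ are conditionally independent, so

$$\operatorname{Var}X'\ge\operatorname{Var}\big(\tfrac12\theta_1'^2\big)=(1-\eta)^2g_1^2a\sigma_1^2+\tfrac12a^2\sigma_1^4\gtrsim\eta Gg_1^2.$$

The last inequality uses the first summand if $\eta\le1/2$, and the second if $\eta>1/2$. Stability gives $m\le M+1$. Since $L-Q_n\le G/(2\lambda_n)$, we also have

$$m\le X+\eta G^{\rm flat}\le\frac{G}{2\lambda_n}+G+\bar\eta G\lesssim\frac G{\lambda_n}.$$

Thus $m^{1+1/\Lambda}\lesssim G/\lambda_n$, and Lemma 5 gives $J\gtrsim\lambda_n\Lambda^{-1}\eta g_1^2$. As $\epsilon\asymp\lambda_n\Lambda^{-2}$, we conclude that $J\ge\epsilon\eta g_1^2$ for large $N$.

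In every case, (12) and (10) imply

$$\Delta[W]\le-\tfrac12d-8av_n+\epsilon\bar\eta N^{-2}\le-cv_n\eta G+Cv_nN^{-2}.$$

The outer inequality is trivial for an idle step.

**Step 4: summation.** By concavity of the logarithm and (11),

$$\Delta[\log W]\le\frac{\Delta[W]}W\le-cv_n\frac{\eta G}{L+1/N}+\frac{Cv_n}N.$$

Sum over $t<N$ and take expectations. Since $\log W_N\ge-\Lambda$ and $W_0\lesssim1$, the left side of (4) is $O(\Lambda/v_n)$. Finally, $1/v_n\asymp n^{\alpha+\gamma-1}\asymp\Lambda^{2+2\alpha/(\gamma-1)}$. $\square$

## B.2 PROOF OF THEOREM 2

A rule could try to exploit the realized noise in the flat coordinates. The next lemma limits this. Define

$$P(n,h)=n^{-\alpha s}+hv_n,$$

and let $\mathcal D$ be the set of powers of two in $[\Lambda^4,N^{2/\alpha}]$.

**Lemma 6.** *For a rule as in Theorem 1, with probability $1-O(1/\Lambda)$ the following hold for all $n\in\mathcal D$:*

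*(a) $\max_{t\le N}Q_n(\theta_t)\lesssim\Lambda^3P(n,h_N)$;*

*(b) if $\lambda_n\tau_N\le1/2$, then $Q_n(\theta_N)\gtrsim P(n,h_N)$.*

*Proof.* Let $\mathcal H$ consist of the numbers $2^i$, $i\in\mathbb Z$, in $[N^{-2s},N^2]$. By (9), $h_N\lesssim N$. So for large $N$ there is a least $h^*\in\mathcal H$ with $h^*\ge h_N$. Since $N^{-2s}\le n^{-\alpha s}$ on $\mathcal D$, we have $P(n,h^*)\asymp P(n,h_N)$. Both $\mathcal D$ and $\mathcal H$ have $O(\Lambda)$ elements.

(a) Fix $(n,h)\in\mathcal D\times\mathcal H$. Make the rule idle forever just before the first step that would give $h_{t+1}>h$. This decision uses only the past. For large $N$ we have $\bar\eta\lambda_n\le1$, so by (8) the process

$$Q_n(\theta_t)+\tfrac12v_n(h-h_t)$$

is a nonnegative supermartingale. It starts at $O(P(n,h))$. By Ville's inequality, it ever exceeds $\Lambda^3P(n,h)$ with probability $O(\Lambda^{-3})$. Take a union bound over all pairs. For $h=h^*$ the modified run equals the original one, which proves (a).

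(b) Fix $(n,h)$ again. Now stop just before the first step that would give $h_{t+1}>h$ or $\lambda_n\tau_{t+1}>1/2$. For $j\ge n$, define

$$\pi_{t,j}=\prod_{i<t}(1-\eta_i\lambda_j)\in[\tfrac12,1],\qquad y_{t,j}=\theta_{t,j}/\pi_{t,j}.$$

Given the past, the increments of the $y_{t,j}$ are independent centered Gaussians with variances $\nu_{t,j}\in[a_t\sigma_j^2,\,4a_t\sigma_j^2]$. So $Y_t=Q_n(y_t)$ is a submartingale. Write its Doob decomposition as $Y_t=Y_0+K_t+U_t$, where $U$ is a martingale with $U_0=0$. Then

$$\tfrac12v_nh_t\le K_t\le2v_nh_t.$$

For $j\ge n$ we have $\lambda_j\sigma_j^2\lesssim v_n/n$. The conditional variance of $U_{t+1}-U_t$ is therefore

$$\sum_{j\ge n}\lambda_j^2\big(y_{t,j}^2\nu_{t,j}+\tfrac12\nu_{t,j}^2\big)\lesssim\frac{v_n}n\big(a_tY_t+a_t^2v_n\big).$$

Since $a_t$ is known at time $t$, the submartingale property gives

$$\mathbb E\sum_ta_tY_t\le\mathbb E[h_NY_N]\le h\,\mathbb EY_N\lesssim hP(n,h).$$

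Also $\sum_ta_t^2\le h^2$. Hence $\mathbb EU_N^2\lesssim P(n,h)^2/n$, and Chebyshev's inequality gives

$$\mathbb P\big(|U_N|>P(n,h)/\Lambda\big)\lesssim\Lambda^2/n.$$

These probabilities sum to $O(1/\Lambda)$ over $\mathcal D\times\mathcal H$. If the original run has $\lambda_n\tau_N\le1/2$, it equals the modified run for $(n,h^*)$. Outside the exceptional event, for large $N$,

$$4Q_n(\theta_N)\ge Y_N\ge Q_n(\theta_0)+\tfrac12v_nh_N-P(n,h^*)/\Lambda\gtrsim P(n,h_N).\qquad\square$$

*Proof of Theorem 2(i).* Write $A\preceq B$ if $A\le\Lambda^pB$ for large $N$, with $p$ depending only on $(\alpha,\gamma,s)$. Constant factors are absorbed by one extra power of $\Lambda$.

Fix $M\ge L_0$ and make the rule idle once $L_t>M$. By Ville's inequality, this changes the run with probability at most $L_0/M$. Put

$$\tilde L_t=L_t+1/N,\qquad\tau=\tau_N,\qquad D=\Lambda^{4+2\alpha/(\gamma-1)}.$$

By Lemma 6, Theorem 1 and Markov's inequality, with probability $1-O(1/\Lambda)$ both conclusions of Lemma 6 hold and

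$$\sum_t\eta_tG_t/\tilde L_t\le D.\tag{13}$$

We argue on this event.

Let $n_+$ be the least element of $\mathcal D$ with $\lambda_{n_+}\tau\le1/2$. It exists because $\tau\le\bar\eta N$, and it satisfies $n_+\lesssim\Lambda^4+\tau^{1/\alpha}$. Lemma 6(b) gives

$$L_N\gtrsim P(n_+,h_N)\succeq(1+\tau)^{-s}.\tag{14}$$

If $\tau\le N^{1/(s+2)}$, this is the desired bound.

Suppose instead that $\tau>N^{1/(s+2)}$. Let $n_-$ be the largest element of $\mathcal D$ with $\lambda_{n_-}\ge2D/\tau$. It exists for large $N$, and $(\tau/D)^{1/\alpha}\lesssim n_-<n_+$. Thus $n_+/n_-\preceq1$. Both terms of $P$ are power laws in $n$, so Lemma 6(a) and (14) give

$$\max_tQ_{n_-}(\theta_t)\preceq P(n_-,h_N)\preceq P(n_+,h_N)\preceq L_N.\tag{15}$$

Let $I$ be the set of active steps with $G_t/\tilde L_t\le2D/\tau$. By (13), $\sum_{t\in I}\eta_t\ge\tau/2$. For $t\in I$,

$$2\lambda_{n_-}\big(L_t-Q_{n_-}(\theta_t)\big)\le G_t\le\lambda_{n_-}\tilde L_t.$$

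Rearranging and using (15), we get $\tilde L_t\le2Q_{n_-}(\theta_t)+2/N\preceq L_N+1/N$. Now apply Cauchy–Schwarz, the sample budget, (9) and (13):

$$\frac{\tau^2}4\le\Big(\sum_{t\in I}b_t\Big)\Big(\sum_{t\in I}a_t\Big)\le\frac{2N}v\sum_{t\in I}\eta_tG_t\le\frac{2ND}v\max_{t\in I}\tilde L_t\preceq NL_N+1.$$

Since $\tau^2>N^{2/(s+2)}$, we again obtain $L_N\succeq N^{-s/(s+2)}$.

For large $N$, the failure probability is thus at most $L_0/M+O(1/\Lambda)$. The exponent $p$ does not depend on $M$. Letting $N\to\infty$ and then $M\to\infty$ proves (5). $\square$

*Proof of Theorem 2(ii) and (iii).* Let $T=\lfloor N/b\rfloor$. Solving (1) coordinatewise for a constant $\eta\le1$ gives

$$\mathbb EL_T\le\frac12\sum_j\lambda_j\theta_{0,j}^2e^{-2\lambda_j\eta T}+\frac{\eta\operatorname{tr}\Sigma}{2b}\lesssim(\eta T)^{-s}+\eta.\tag{16}$$

The choice $\eta=T^{-s/(s+1)}$ proves (iii).

For (ii), put $\tau=T^{1/(s+2)}$ and $\eta=\tau/T=\tau^{-s-1}$. Take $T$ steps with this learning rate, but become idle forever as soon as the next step would be unstable. This rule is stable. By (16), the runs that do not stop early contribute $O(\tau^{-s})$ to $\mathbb EL_N$.

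At an early stop we have $2G<\eta(G+v/b)$, so $G<\eta v$. With $n=\lceil\tau^{1/\alpha}\rceil$, the final loss is then at most

$$\frac G{2\lambda_n}+Q_n(\theta_N)\lesssim\tau^{-s}+Q_n(\theta_N).$$

By (8), $\mathbb EQ_n(\theta_N)\le Q_n(\theta_0)+vT\eta^2/2\lesssim\tau^{-s}$. Hence $\mathbb EL_N\lesssim\tau^{-s}\asymp N^{-s/(s+2)}$. $\square$

## B.3 PROOF OF PROPOSITION 3

*Proof.* Let $b=\lceil T^{\bar s}\Lambda^2\rceil$, where $T$ is the largest integer for which $(T+1)b\le N$. Then $T\asymp(N/\Lambda^2)^{1/(1+\bar s)}$. Consider the schedule with batch size $b$ that takes $T$ steps with $\eta=2-1/T$ and then one step with $\eta=1$. The rule follows this schedule, stopping if a step would be unstable. It suffices to analyze the schedule and to show that all its steps are stable with probability tending to one.

For $t\le T$, the coordinate $\theta_{t,1}$ is Gaussian. Its mean has absolute value $(1-1/T)^t|\theta_{0,1}|\ge|\theta_{0,1}|/4$. Its variance is at most $4T\sigma_1^2/b\lesssim\Lambda^{-2}$. So with probability at least $1-2(T+1)e^{-c\Lambda^2}\to1$, we have $G_t\ge\theta_{0,1}^2/64$ for all $t\le T$. On this event, for large $N$,

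$$(2-\eta_t)G_t\ge G_t/T\ge2v/b\ge\eta_tv/b.$$

Since $g^\top Hg\le G$, every step is stable.

The last step leaves expected loss $\sigma_j^2/(2b)$ in each coordinate with $\lambda_j=1$. The other eigenvalues are bounded away from $1$, because $\lambda_j\to0$. They therefore satisfy $|1-\eta\lambda_j|\le1-c\lambda_j$ for all $\eta\in[1,2]$. As in (16), the expected final loss of the schedule is $O(T^{-s}+1/b)=O(T^{-s})$. Markov's inequality, with one more factor of $\Lambda$, completes the proof. $\square$

## B.4 PROOF OF THEOREM 4

Write $R=\|x\|^2$. A step maps $x$ to $x'=(1-\eta)x-\eta Z$, with $Z\sim\mathcal N(0,I_k)$, and maps $y$ to $(1-\eta\mu)y$. We have

$$G=R+\mu^2y^2,\qquad k\le\operatorname{tr}(HS_1)\le G+k.$$

For $q>0$, define

$$\Phi(r,\zeta)=2r-k\zeta+2(q+1)r\zeta.$$

For $\zeta\ge0$ this function increases in $r$. It is affine in $\zeta$, and

$$\Phi(1,0)=2,\qquad\Phi\Big(1,\frac{2\omega}k\Big)=\frac{4\omega}k(q-q_*).\tag{17}$$

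**Lemma 7.** *Let $z>0$, $u=R+z$ and $u'=\|x'\|^2+z$. If $0\le\eta\le\min(1/2,\,2\omega u/k)$, then*

$$\mathbb E(u'/u)^{-q}\ge1+q\eta\,\Phi(R/u,\eta/u)-C\eta^{3/2}.$$

*If $q<k/2-1$, the reverse inequality also holds, with $+C\eta^{3/2}$ in place of $-C\eta^{3/2}$. The constant $C$ depends only on $k$, $q$ and $\omega$.*

*Proof.* Put $r=R/u\in[0,1]$ and $\zeta=\eta/u\in[0,2\omega/k]$. After a rotation of $Z$,

$$w:=\frac{u'}u-1=-\eta(2-\eta)r+\eta\zeta\|Z\|^2-2(1-\eta)\sqrt{\eta\zeta r}\,Z_1.$$

Consequently, for each fixed $j$,

$$\mathbb Ew=\eta(k\zeta-2r)+O(\eta^2),\qquad\mathbb Ew^2=4\eta\zeta r+O(\eta^2),\qquad\mathbb E|w|^j=O(\eta^{j/2}).$$

The Taylor polynomial $\Pi(w)=1-qw+\frac12q(q+1)w^2$ thus has mean $1+q\eta\Phi(r,\zeta)+O(\eta^2)$. The fourth derivative of $(1+w)^{-q}$ is positive, so $(1+w)^{-q}\ge\Pi(w)-C|w|^3$ for all $w>-1$. This proves the first claim.

For the second, put $\bar q=k/2-1>q$. The function $(\|x\|^2+z)^{-\bar q}$ has Laplacian $-2\bar qkz(\|x\|^2+z)^{-\bar q-2}\le0$. Its average under an isotropic Gaussian is therefore at most its value at the center. Since $(1-\eta)^2R+z\ge u/4$, this gives $\mathbb E(1+w)^{-\bar q}\le4^{\bar q}$.

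On $\{w\ge-1/2\}$ we have $(1+w)^{-q}\le\Pi(w)+C|w|^3$. The complement has probability $O(\eta^{j/2})$ for every $j$. By Hölder's inequality, it contributes $O(\eta^{3/2})$ to the means of both $(1+w)^{-q}$ and $|\Pi(w)|$. $\square$

*Proof of the lower bound in (7).* Consider a rule that succeeds in $T$ steps with probability at least $1/2$. Success requires $y_T^2\le1/2$. Since $y_T\ge1-\mu\tau_T$, it requires $\tau_T\ge1/(4\mu)$. Hence

$$T\ge\frac1{4\mu},\qquad\mathbb E\tau_T\ge\frac1{8\mu}.\tag{18}$$

This settles the case $q_*\ge1$.

Otherwise fix $q$ with $\max(q_*,0)<q<1$. Put $z=\max(\mu^2,1/T)$ and $u=R+z$. By (18), $z\to0$ as $\mu\to0$. Since $G\le u$, constraint (3) gives $\eta\le2\omega u/k$.

By (17), $\Phi(1,\zeta)>0$ on $[0,2\omega/k]$. So there is $K$ such that $\Phi(R/u,\eta/u)$ is bounded below by a positive constant whenever $u\ge Kz$. We claim that for some constants $u_0\in(0,1)$ and $c_0>0$,

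$$\Delta[u^{-q}]\ge c_0\eta-Cz^{1-q}\qquad\text{whenever }u\le u_0.\tag{19}$$

If $u\ge Kz$, this follows from Lemma 7, because $\eta\lesssim u_0$ is small and $u^{-q}\ge1$. If $u<Kz$, then $\eta\lesssim z\le z^{1-q}$, and the lemma gives $\Delta[u^{-q}]\ge-C\eta u^{-q}\ge-C'z^{1-q}$.

To handle all values of $u$, define

$$\psi=(u^{-q}-u_0^{-q})_+,\qquad f=\Gamma\psi-R,$$

where $\Gamma$ is a large constant. Take $\mu$ small enough that $z\le u_0/4$. Since $\eta\le1$, we have $\Delta[-R]\ge\eta(R-k\eta)$. There are three cases.

1. If $u\le u_0$, then $\Delta[\psi]\ge\Delta[u^{-q}]$. By (19), $\Delta[f]\ge(\Gamma c_0-k)\eta-C\Gamma z^{1-q}$.
2. If $u>u_0$ and $\eta\le R/(2k)$, then $\psi=0$ and $R\ge u_0/2$. So $\Delta[\psi]\ge0$ and $\Delta[f]\ge\eta u_0/4$.
3. If $u>u_0$ and $\eta>R/(2k)$, then $\psi=0$, $R\le2k$ and $u_0/(4k)\le\eta\le1$. The event $\|x'\|^2\le u_0/4$ then has probability bounded below, and on it $u'\le u_0/2$. So $\Delta[\psi]\ge c$ and $\Delta[f]\ge\Gamma c-k$.

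For large $\Gamma$, every case gives $\Delta[f]\ge\eta u_0/4-Cz^{1-q}$. Sum this over $t<T$, using $f\le\Gamma z^{-q}$, $f(\theta_0)\ge-1$ and $Tz\ge1$:

$$\mathbb E\tau_T\lesssim z^{-q}+Tz^{1-q}\lesssim Tz^{1-q}=\max\big(T\mu^{2-2q},\,T^q\big).$$

With (18), this yields $T\gtrsim\mu^{-\min(3-2q,\,1/q)}$. The minimum equals $3-2q$ for $q\le1/2$ and $1/q$ for $1/2\le q\le1$. Let $q$ decrease to $\max(q_*,0)$. $\square$

*Proof of the upper bound in (7).* The rule has two phases and is idle afterwards. The first phase uses

$$\eta_t=\min\Big(\frac12,\ \frac{2\omega G_t}{G_t+k}\Big)\asymp\min(1,G_t)$$

until the first time $t_*$ with $\tau_{t_*}\ge1/\mu$. These steps are $\omega$-bounded. For $t\le t_*$ we have $y_t\ge e^{-2\mu\tau_t}\ge e^{-3}$. Hence $G_t\gtrsim\mu^2$ and $t_*\lesssim\mu^{-3}$. Also $y_{t_*}\le e^{-1}<1/2$.

The second phase takes $\lceil16k/\mu\rceil$ steps with $\eta=R/(R+k)$. These are stable because $\eta\le G/(G+k)$. The conditional mean of $R'$ is $kR/(R+k)$, which is concave, increasing and at most $k$. By Jensen's inequality and induction, $\mathbb ER_{t_*+j}\le k/j$. So with probability at least $3/4$, the phase ends with $R\le\mu/4$, and then $L\le\mu/8+\mu/8$.

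This proves the upper bound when $q_*\le0$. Using $\eta=1$ in the first phase instead, together with (18), gives the unconstrained count $\Theta(1/\mu)$.

Now let $q_*>0$ and fix $0<q<\min(q_*,1)$, so that $q<k/2-1$. It remains to bound $t_*$ with probability at least $3/4$. Apply Lemma 7 with $z=\mu^2y^2$ and $u=G$. Since $G'\ge(1-\eta\mu)^2u'$,

$$\Delta[G^{-q}]\le\eta G^{-q}\big(q\,\Phi(1,\eta/G)+C\sqrt\eta+C\mu\big).$$

As $G\to0$ we have $\eta\to0$ and $\eta/G\to2\omega/k$. By (17), the bracket is below a negative constant when $G$ and $\mu$ are small enough. It is bounded in all cases. So for small $\mu$, throughout the first phase,

$$\Delta[G^{-q}]\le-c\eta G^{-q}+C\eta.$$

With these constants, the process

$$V_t=G_t^{-q}+c\sum_{i<t}\eta_iG_i^{-q}+C\Big(\frac2\mu-\tau_t\Big),$$

stopped at $t_*$, is a nonnegative supermartingale with $V_0\lesssim1/\mu$. By Ville's inequality, $\sup_tV_t\lesssim1/\mu$ with probability at least $3/4$.

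On this event $G_t\gtrsim\mu^{1/q}$, so $\eta_t\gtrsim\max(\mu^2,\mu^{1/q})$ for all $t<t_*$. Moreover,

$$\sum_{t<t_*}\eta_t^{1-q}\lesssim\sum_{t<t_*}\eta_t\big(1+G_t^{-q}\big)\lesssim\frac1\mu.$$

Therefore

$$t_*\lesssim\mu^{-1}\max(\mu^2,\mu^{1/q})^{-(1-q)}=\mu^{-\min(3-2q,\,1/q)}.$$

With probability at least $1/2$, this bound holds and the second phase succeeds. The second phase adds only $O(1/\mu)$ steps. Letting $q$ increase to $\min(q_*,1)$ completes the proof. $\square$
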